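# Job Offloading and Resource Allocation with Monotone Utilities: A Tight 1/2 Threshold without Enumerating Allocations

Claude

*Autonomous unpublished manuscript*

## Abstract

In Mobile Edge Computing (MEC), each of $N$ deadline-constrained jobs may be given one of $M$ edge servers, together with some of its at most $B$ bandwidth units and $C$ computing units. Gao and Easwaran obtained $\frac16$ of the maximum total utility in $O((NMBC)^2)$ time by enumerating all allocations. This paper determines the best ratio achievable without that enumeration, assuming that utilities are nondecreasing in both resources and can be evaluated at unit cost. For every fixed $\varepsilon>0$, we give a deterministic $(\frac12-\varepsilon)$-approximation algorithm that runs in time polynomial in $N$, $M$, $\log B$ and $\log C$. The constant is optimal: ratio $\frac12+\varepsilon$ requires $\Omega(NMC)$ utility evaluations, already when $N\ge 2M$ and $B=C+1$. Under the same assumptions, we deterministically obtain ratio $0.448$ in $\tilde O(NM)$ time, and a ratio slightly above $1-1/e$ in $\tilde O(MC(N+C))$ time. The latter meets the lower bound up to polylogarithmic factors when $C\le N$.

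## 1 Introduction

Vehicles run perception and navigation jobs whose deadlines their onboard processors often cannot meet. MEC lets them send these jobs to roadside edge servers (ESs), each with limited bandwidth and computing power. A scheduler must then choose an ES for each job and decide how much of each resource the job receives. This joint task is the Deadline-constrained job Offloading and resource Allocation Problem (DOAP).

Gao and Easwaran [1] formulated a DOAP, called $\mathbf P$, by listing up to $NMBC$ combinations of a job, an ES and an allocation. Their local ratio algorithm $\mathtt{IDAssign}$ has ratio $\frac16$, and their later algorithm $\mathtt{SARound}$ [2] has ratio $\frac14$.

Stronger ratios follow from work on separable assignment, whose arguments carry over to $\mathbf P$. Given an $\alpha$-approximation for one ES, Fleischer et al. [3] obtain $(1-1/e)\alpha$. Călinescu et al. [4] obtain $1-e^{-\alpha}-\varepsilon$, and Ganz Rozenman et al. [5] reach this with $\tilde O(M)$ single-ES calls by a randomized algorithm. Dynamic programming solves one ES exactly in $O(N(BC)^2)$ time, so ratio $1-1/e$ is available for $\mathbf P$. With one resource and fixed allocations, Feige and Vondrák [6] exceed $1-1/e$ by a small constant.

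All these guarantees for $\mathbf P$ take time polynomial in $B$ and $C$. This is exponential in the length of the capacities, and it grows as resources are divided more finely. For a single pool of one resource, multi-unit auction algorithms need only a logarithmic dependence on the supply [7]. With two resources, however, such algorithms cannot beat $\frac12$ even on one ES (Theorem 3). The reductions above then guarantee at most $1-e^{-1/2}\approx0.393$.

In this paper, we show that the correct threshold is $\frac12$ for any number of ESs. We also show that the probes needed to cross this threshold suffice, up to polylogarithmic factors, to pass $1-1/e$. A *probe* is one evaluation of a utility. The three algorithmic results below are deterministic and assume monotone utilities.

| Result | Ratio | Time |
|---|---|---|
| $\mathtt{IDAssign}$ [1] | $1/6$ | $O((NMBC)^2)$ |
| $\mathtt{SARound}$ [2] | $1/4$ | $\mathrm{poly}(N,M,B,C)$ |
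| Via [3] | $1-1/e$ | $\mathrm{poly}(N,M,B,C)$ |
| **Theorem 1** | $1/2-\varepsilon$, for fixed $\varepsilon$ | $\mathrm{poly}(N,M,\log B,\log C)$ |
| **Theorem 2(a)** | $0.448$ | $\tilde O(NM)$ |
| **Theorem 2(b)** | $1-1/e+10^{-47}$ | $\tilde O(MC(N+C))$ |
| **Theorem 3** | $1/2+\varepsilon$ | needs $\Omega(NMC)$ probes |

The contribution of Theorem 2(b) is its running time. The tiny surplus shows only that this speed costs nothing against $1-1/e$. Without monotonicity, the same ratio holds in $\tilde O(NMBC)$ time, which improves both guarantees of $\mathtt{IDAssign}$ in full generality. The hidden constants, and the exponent in Theorem 1, are very large. We make no claim about practical runtime.

The main idea is that coarse rounding leaves each ES with a set of jobs that fits after either of two particular jobs is removed. We keep the more valuable of the two and count it twice in a local search. Exchanges among several ESs pay for this double counting, and processing value scales in decreasing order keeps those exchanges bounded in size.

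Several ingredients are borrowed. Rounding allocations and dropping a job follows Dobzinski and Nisan [7]. Decomposing an exchange graph into short pieces follows Lee, Sviridenko and Vondrák [8], and searching with a modified objective is as in [9]. Shifted value classes come from [10] and were combined with local search in [11]. Our stages use the local ratio accounting of [12].

## 2 System Model and Problem Formulation

### 2.1 System Architecture

We use the model of [1]. ES $m_k$ has $B_k\le B$ bandwidth units and $C_k\le C$ computing units. Suppose that job $n_j$ is sent to $m_k$ with $b$ bandwidth units and $c$ computing units, where $b$ and $c$ are positive integers. It finishes at time $d_{jk}/b+t^p_{jkc}$. Here $d_{jk}$ is its transmission time over one unit and $t^p_{jkc}$ is its processing time.

The job earns $U_j$ if it meets its deadline. A soft-deadline job earns a reduced amount during a tolerance period. A job earns nothing if it finishes later, or if its vehicle does not remain covered until it finishes. Let $u_{jk}(b,c)\ge0$ denote the resulting utility.

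**Definition 1 (Monotone Utilities).** Utilities are *monotone* if every $u_{jk}$ is nondecreasing in $b$ and in $c$.

This holds whenever extra computing units never slow a job and finishing later never increases its utility. Our algorithms use no other property of $u$. Probes and arithmetic operations have unit cost. The notation $\tilde O$ hides factors polylogarithmic in $NMBC$, and accuracy parameters are treated as constants.

### 2.2 Problem Formulation

An *assignment instance* $\ell$ specifies a job, an ES and an allocation $(b_\ell,c_\ell)$. For a set $S$ of instances, $b(S)$ and $c(S)$ denote its total demands, and other quantities are summed in the same way. A set on $m_k$ is *feasible* if its jobs are distinct, $b(S)\le B_k$ and $c(S)\le C_k$.

Problem $\mathbf P$ asks for job-disjoint feasible sets, one per ES, with maximum total utility $\mathrm{OPT}$. Unless stated otherwise, utilities are monotone. We assume $\mathrm{OPT}>0$ and scale utilities so that $\max_{j,k}u_{jk}(B_k,C_k)=1$. Thus $\mathrm{OPT}\ge1$.

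### 2.3 Sparse Instance Lists

Fix $\delta\le1/100$ such that $1/\delta$ is an integer. The *levels* are $1,(1+\delta)^{-1},\dots$, ending with the first that is at most $\delta/N$. For each $j,k,c$ and level $v$, binary search finds the least $b$ with $u_{jk}(b,c)\ge v$, if one exists. We give this instance the *value* $v_\ell=v$, which is at most its utility. These instances form a list $\Lambda^+$.

Let $\Gamma$ contain $0$ and the floors and ceilings of $(1+\delta)^i$ for $i\ge0$. The nearest points of $\Gamma$ above and below an integer $z\ge0$ satisfy
$$z^\uparrow\le(1+\delta)z,\qquad z\le(1+\delta)z^\downarrow .$$
Let $\Lambda\subseteq\Lambda^+$ consist of the instances with $c\in\Gamma$ or $C_k-c\in\Gamma$. We can build $\Lambda$ directly in $\tilde O(NM)$ time, and $\Lambda^+$ in $\tilde O(NMC)$ time. By monotonicity, an instance can be *raised* to any larger $c\le C_k$ with the same value and no more bandwidth.

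Let $\mathrm{top}(S)$ be the largest $c_\ell$ in $S$, with $\mathrm{top}(\emptyset)=0$, and let $\mathrm{rest}(S)=c(S)-\mathrm{top}(S)$.

**Definition 2 (Near-Feasible Sets and Packs).** A set $S$ on $m_k$ with distinct jobs is *$\gamma$-near-feasible* if
$$b(S)\le B_k\quad\text{and}\quad \mathrm{rest}(S)\le(1+\gamma)\bigl(C_k-\mathrm{top}(S)\bigr).$$
It is a *pack* if it is feasible, or if it has two distinct *marked* instances $a,a'$ such that both $S-a$ and $S-a'$ are feasible.

Every subset of a pack is a pack.

**Lemma 1.** *The list $\Lambda^+$ contains a feasible solution of value at least $(1-2\delta)\mathrm{OPT}$. The list $\Lambda$ contains job-disjoint $3\delta$-near-feasible sets, one per ES, of the same total value.*

*Proof.* Take an optimal solution. Discard the instances below the lowest level, losing at most $\delta\,\mathrm{OPT}$, and round the other utilities down to levels. This proves the first claim.

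Now consider a nonempty set on $m_k$ in this solution, and let $z$ be $C_k$ minus its largest computing demand. Raise that demand to $c'=C_k-z^\downarrow$, and raise every other demand $c$ to $\min\{c^\uparrow,c'\}$. The new set lies in $\Lambda$ and has top $c'$. Its rest is at most $(1+\delta)z\le(1+\delta)^2(C_k-c')$. ∎

**Lemma 2.** *Let $w\ge0$ be weights and let $0<\gamma<\frac12$.*

*(a) For either resource, a nonempty set $S$ has a subset $X$ that carries at least a $\gamma$ fraction of its demand, such that $|X|=1$ or $w(X)\le2\gamma w(S)$.*

*(b) Every $\gamma$-near-feasible set $S$ contains a pack of weight at least $(1-2\gamma)w(S)$.*

*Both sets can be found in near-linear time.*

*Proof.* (a) If one instance carries a $\gamma$ fraction, take it. Otherwise, sort by increasing weight per unit of demand and take the shortest prefix that carries a $\gamma$ fraction. This prefix has less than a $2\gamma$ fraction of the demand, and hence at most a $2\gamma$ fraction of the weight.

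(b) Assume $|S|\ge2$, and let $a$ attain $\mathrm{top}(S)$. Apply (a) to the computing demands of $S-a$. Since $(1-\gamma)(1+\gamma)\le1$, the set $S\setminus X$ is feasible. If $w(X)\le2\gamma w(S)$, return it. Otherwise $X=\{a'\}$ with $c_{a'}\le c_a$. Then $S-a$ is feasible too, so $S$ itself is a pack. ∎

## 3 Head Exchange Assignment Algorithm

This section presents $\mathtt{HeadSwap}$, which recovers almost half the value of any job-disjoint family of packs. Fix an integer $s\ge100$ and set
$$\varepsilon=\delta=1/s,\qquad D=s^{2s},\qquad t=sD^s .$$
For an offset $\sigma\in\{0,\dots,s-1\}$, define thresholds $\theta_i=N\varepsilon^{2(si+\sigma-s)}$ for $i\ge0$. Let $I$ be the first index for which $\theta_I/\varepsilon$ is at most the lowest level.

The algorithm runs stages $i=1,\dots,I$. Each job has a price $p_j$, equal to its value in the solution of the earlier stages. An ES is *free* if no earlier stage used it. In stage $i$, write $\theta=\theta_i$, and give an instance $\ell\in\Lambda$ of job $n_j$ the weight $w(\ell)=\max\{0,v_\ell-p_j\}$.

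A *state* $A$ is a feasible solution on free ESs that uses instances of positive weight. Each ES may designate one of its instances as a *head*, provided that its weight is at least $\theta$. Put $\hat w=2w$ on heads and $\hat w=w$ elsewhere. The potential is
$$\Phi(A)=\hat w(A)-\theta\,n(A),$$
where $n(A)$ is the number of nonempty ESs.

A *move* rebuilds a set $\mathcal K$ of at most $t$ free ESs. If job $n_j$ has an instance $\ell\in A$ outside $\mathcal K$, its *charge* is $\hat w(\ell)$. Otherwise its charge is zero. Let $G(\mathcal K)$ be the maximum, over states on $\mathcal K$, of their $\hat w$-weight minus the charges of their jobs.

Once the heads are fixed, this is a multiple-choice knapsack problem with $2t$ constraints. That problem has a polynomial-time approximation scheme for any constant number of constraints [13, Theorem 1]. By enumerating the heads, we therefore find a state attaining at least $(1-\varepsilon)G(\mathcal K)$. The move installs this state on $\mathcal K$ and removes its jobs from the other ESs of $A$.

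> **Algorithm 1: $\mathtt{HeadSwap}$**
>
> 1. Build $\Lambda$. For each offset $\sigma$, run steps 2–5.
> 2. Set all prices to zero and declare all ESs free.
> 3. For $i=1,\dots,I$, set $A\leftarrow\emptyset$ and run steps 4–5.
> 4. While the move on some $\mathcal K$ increases $\Phi$ by at least $\varepsilon\theta_i$, perform it.
> 5. Add $A$ to the solution, replacing earlier instances of its jobs. Update the prices. The ESs used by $A$ cease to be free.
> 6. Return the best solution over all offsets.

**Theorem 1.** *For monotone utilities, $\mathtt{HeadSwap}$ is a deterministic $(\frac12-10\varepsilon)$-approximation algorithm for $\mathbf P$. For fixed $\varepsilon$, it makes $\tilde O(NM)$ probes and runs in time polynomial in $N$, $M$, $\log B$ and $\log C$.*

*Proof.* By Lemmas 1 and 2, there are job-disjoint packs $Q_k\subseteq\Lambda$, one per ES, with total value $v(Q)\ge(1-8\varepsilon)\mathrm{OPT}$.

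The intervals $[\varepsilon\theta_i,\theta_i/\varepsilon)$ are disjoint over all $i$ and $\sigma$. Fix an offset for which the packs with values in its intervals have total value at most $\varepsilon v(Q)$, and discard those packs. Since $v(Q_k)\le N<\varepsilon\theta_0$, every remaining nonempty pack has a unique *class* $i\in\{1,\dots,I\}$, defined by
$$\theta_i/\varepsilon\le v(Q_k)<\varepsilon\theta_{i-1}. \tag{1}$$
Let $Q^i$ be the union of the packs of class $i$.

**One stage.** Let $A$ be the final state of stage $i$. Let $P$ be the part of $Q^i$ on the ESs that were free at the start of the stage. Split the non-head instances of $A$ into $T'$, whose jobs occur in $P$, and $T$, whose jobs do not. We will prove
$$w(P)+w(T)\le(2+8\varepsilon)w(A)+4\varepsilon v(Q^i). \tag{2}$$
The potential starts at zero and never decreases. Together with (1), this gives
$$\theta n(A)\le2w(A),\qquad \theta n(P)\le\varepsilon v(Q^i). \tag{3}$$

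**Grouping the ESs.** Form a directed graph on the ESs used by $A$ or $P$. Add an arc $k\to k'$ when the job of the head on $m_k$ has an instance $q\in P$ on $m_{k'}$ with $w(q)\ge\varepsilon\theta$. Give the arc the weight of that head. Out-degrees are at most one. By (1), in-degrees are at most $\theta_{i-1}/\theta_i=D$.

Delete the lightest arc of each cycle longer than $s$. Define the depth of a vertex as its distance to a sink or a remaining cycle. Then delete the arcs that leave vertices of positive depth in one residue class modulo $s$, choosing the cheapest class.

The deleted arcs weigh at most $2\varepsilon w(A)$ in total. Each remaining weak component, which we call a *group*, has at most $s(1+D+\dots+D^{s-1})\le t$ vertices.

**A state for each group.** Consider the pack of $P$ on an ES of a group $\mathcal K$. If it is feasible, take all of it. Otherwise, label its marked instances so that $w(a)\ge w(a')$. Remove $a'$, and make $a$ a head if $w(a)\ge\theta$. In every case, the resulting $\hat w$-weight is at least the weight of the pack minus $\theta$.

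Next omit each instance whose $\hat w$-weight is at most its charge. An instance $q$ thus loses at most the smaller of its charge and $2w(q)$. A positive charge comes from an instance $\ell\in A$ of the same job outside $\mathcal K$. There are three cases.

- If $\ell$ is not a head, then $\ell\in T'$ and the loss is at most $w(\ell)$.
- If $\ell$ is a head and $w(q)<\varepsilon\theta$, the loss is at most $2\varepsilon w(\ell)$.
- Otherwise, the arc of $\ell$ was deleted, and the loss is at most $2w(\ell)$.

Each $\ell$ occurs for at most one $q$. Summing over the groups gives
$$\sum_{\mathcal K}G(\mathcal K)\ge w(P)-\theta n(P)-w(T')-6\varepsilon w(A). \tag{4}$$

**Local optimality.** Let $A_{\mathcal K}$ be the part of $A$ on $\mathcal K$, and let $e(\mathcal K)$ count the ESs of $\mathcal K$ that are empty in $A$. The move on $\mathcal K$ increases $\Phi$ by at least
$$(1-\varepsilon)G(\mathcal K)-\hat w(A_{\mathcal K})-\theta e(\mathcal K).$$
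At termination this is less than $\varepsilon\theta$. There are at most $n(P)+n(A)$ groups, and $\sum_{\mathcal K}e(\mathcal K)\le n(P)$. The right side of (4) is at most $w(P)$, so multiplying it by $1-\varepsilon$ loses at most $\varepsilon w(P)$. Hence
$$w(P)\le\hat w(A)+w(T')+6\varepsilon w(A)+\varepsilon w(P)+(2+\varepsilon)\theta n(P)+\varepsilon\theta n(A).$$
Now $\hat w(A)+w(T')=2w(A)-w(T)$ and $w(P)\le v(Q^i)$. Applying (3) proves (2).

**Combining the stages.** Index the preceding objects by their stage. Selecting an instance raises its job's price by exactly its weight. The solution therefore has value $V=\sum_iw_i(A^i)$.

Let $q\in P^i$ belong to job $n_j$. Its price at the start of stage $i$ is the sum of the weights $w_h(\ell)$ of its instances $\ell\in A^h$ with $h<i$. Therefore
$$v_q\le w_i(q)+\sum_{h<i}\ \sum_{\ell\in A^h\text{ of job }n_j}\min\{v_q,w_h(\ell)\}.$$
If such an $\ell$ is not a head, it belongs to $T^h$, because $n_j$ occurs only once in $Q$. If it is a head, (1) gives $v_q<\varepsilon\theta_h\le\varepsilon w_h(\ell)$.

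It remains to count the packs of later classes that lie on ESs used in stage $h$. Each has value below $\varepsilon\theta_h$, so by (3) they total at most $2\varepsilon w_h(A^h)$. Consequently,
$$\sum_iv(Q^i)\le\sum_i\bigl(w_i(P^i)+w_i(T^i)\bigr)+3\varepsilon V\le(2+11\varepsilon)V+4\varepsilon\sum_iv(Q^i).$$
It follows that
$$V\ge\frac{(1-4\varepsilon)(1-\varepsilon)(1-8\varepsilon)}{2+11\varepsilon}\,\mathrm{OPT}\ge\Bigl(\frac12-10\varepsilon\Bigr)\mathrm{OPT}.$$

*Time Complexity.* Only the construction of $\Lambda$ makes probes. For fixed $\varepsilon$, we have $I=O(1+\log N)$ and $\theta_I=\Omega(1/N)$. Since $\Phi\le2N$, each stage performs $O(N^2)$ moves. Finding a move takes time polynomial in $|\Lambda|$, $M$ and $\log(BC)$. ∎

## 4 Buffered Assignment Algorithm

The algorithm $\mathtt{BufAssign}$ computes a fractional solution with a constant number of single-ES calls per ES, and then rounds it. Version (a) uses packs from $\Lambda$. Version (b) uses feasible sets from $\Lambda^+$.

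### 4.1 Solving One ES

Throughout this subsection, all instances lie on one ES $m_k$. Their weights $w\ge0$ depend only on their job and value.

**Lemma 3.** *Given a sublist of $\Lambda$ with maximum weight $\omega$, we can compute in $\tilde O(N)$ time a family $\mathcal F$ of $\tilde O(1)$ subsets, each with distinct jobs, with the following property. For every subset $S$ with distinct jobs, some $S'\in\mathcal F$ satisfies*
$$b(S')\le b(S),\qquad \mathrm{top}(S')\le\mathrm{top}(S),$$
$$\mathrm{rest}(S')\le(1+\delta)\mathrm{rest}(S),\qquad w(S')\ge\frac{w(S)}{1+\delta}-\delta\omega .$$

*Proof.* Assume $\omega>0$, and discard the instances lighter than $\delta\omega/N$. Place the jobs at the leaves of a balanced binary tree with $h$ levels. A leaf holds the empty set and the singletons of its job. An internal node forms all unions of one set from each child.

Give each set a key consisting of its exact top, and its rest and weight rounded down to powers of $1+\delta/(2h)$. Zero is kept separately. Retain one set of least bandwidth for each key. There are $\tilde O(1)$ keys, and sets are stored by pointers.

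For disjoint sets,
$$\mathrm{rest}(S_1\cup S_2)=\mathrm{rest}(S_1)+\mathrm{rest}(S_2)+\min\{\mathrm{top}(S_1),\mathrm{top}(S_2)\}.$$
By induction, each level preserves the top and does not increase the bandwidth. It worsens rest and weight by a factor of at most $1+\delta/(2h)$. The accumulated factor is at most $1+\delta$. ∎

**Lemma 4.** *(a) In $\tilde O(N)$ time, we can find a pack whose weight is at least $1-12\delta$ times that of every $3\delta$-near-feasible subset of $\Lambda$.*

*(b) In $\tilde O(NC+C^2)$ time, we can find a feasible set whose weight is at least $1-12\delta$ times that of every feasible subset of $\Lambda^+$.*

*Proof.* (a) Let $S^*$ be the heaviest $5\delta$-near-feasible set among $\mathcal F$ and the singletons. Then $w(S^*)\ge\omega$. If $S$ is $3\delta$-near-feasible, the set $S'$ of Lemma 3 is $5\delta$-near-feasible, so $w(S^*)\ge w(S)/(1+\delta)^2$. Apply Lemma 2(b) to $S^*$.

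(b) Let $S$ be optimal, with weight $W>0$. Let $\omega$ be the maximum instance weight, so $\omega\le W\le N\omega$. By enumeration, guess $Y\in\{\omega,2\omega,4\omega,\dots\}$ with $Y\le W<2Y$. Also guess $i\in\{1,\dots,1/\delta\}$ such that, for $\tau=\delta^iY$, the weights of $S$ in $(\delta\tau,\tau]$ total at most $\delta W$. Ignore this range. Call the weights above it *large* and the remaining weights *small*. The set $S$ has at most $E=2\delta^{-i}$ large instances.

Round large weights down to multiples of $\delta\tau$, leaving $O(1)$ distinct weights. For each pair of a computing demand and a rounded weight, take each job's instance of least bandwidth. Retain the $E$ of these that have least bandwidth.

Suppose that the job of a large instance of $S$ is not retained for its pair. Then some retained job is unused by the other large instances, and can replace it with no more bandwidth. Thus the $O(C)$ retained instances suffice.

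Run a dynamic program over their jobs. For each cardinality up to $E$, total computing demand and total rounded weight, store a set of least bandwidth. There are $O(C)$ states, so this takes $O(C^2)$ time.

Apply Lemma 3 to the small instances of $\Lambda$. To analyze the resulting family, first trim the small part of $S$ by Lemma 2(a), using computing demands and $\gamma=2\delta$. This loses at most $4\delta W$. Then raise each demand to $\min\{c^\uparrow,C_k\}$. Since $(1-2\delta)(1+\delta)^2\le1$, the member of $\mathcal F$ supplied by Lemma 3 uses no more of either resource than the original small part.

Among the pairs of a stored large set and a member of $\mathcal F$ that fit together, choose the heaviest, using rounded large weights. Delete the small instances whose jobs also occur in the large set. This loses at most $E\delta\tau\le2\delta W$. Weight rounding and Lemma 3 together lose at most $2\delta W$. Including the ignored range and the trimming, the total loss is at most $9\delta W$. ∎

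### 4.2 Computing a Fractional Solution

Set $L=1/\delta$ and $R=L^2$. Each job has a buffer of at most $L$ values, initially empty. Let $q_j(\lambda)$ count its buffered values that are at least $\lambda$. An instance of $n_j$ has weight
$$w(\ell)=\int_0^{v_\ell}\bigl(1-q_j(\lambda)/L\bigr)\,d\lambda .$$
The buffers act as queues in the style of the drift-plus-penalty method [14].

> **Algorithm 2: $\mathtt{BufAssign}$**
>
> 1. For rounds $r=1,\dots,R$, run steps 2–3.
> 2. For each ES in turn, obtain $S_k^r$ from Lemma 4 with the current weights. Insert each value of $S_k^r$ into its job's buffer. An overfull buffer discards its smallest value.
> 3. Remove the largest value from each nonempty buffer.
> 4. For each job, keep its $R$ most valuable occurrences in the sets $S_k^r$ and delete the others.
> 5. Round these sets as described in Section 4.3.

**Lemma 5.** *After step 4, $Z:=\frac1R\sum_{k,r}v(S_k^r)\ge(1-16\delta)\mathrm{OPT}$.*

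*Proof.* Fix $j$ and $\lambda>0$. An insertion of value at least $\lambda$ increments $q=q_j(\lambda)$ unless $q=L$. Other insertions leave it unchanged. Step 3 decrements $q$ unless it is zero.

Let $\nu$ count these insertions, and let $n$ count the increments. Then $n\le\min\{\nu,R+L\}$. Let $q^r$ be the counter just before step 3 of round $r$. Every decrement from a value can be matched to a distinct increment to that value. Thus $\sum_rq^r\le\sum_{\text{increments}}(q+1)$, where $q$ is taken before the operation. Hence
$$\sum_{\text{insertions}}\Bigl(1-\frac qL\Bigr)+\sum_r\frac{q^r}L\le(1+\delta)n\le(1+\delta)^2\min\{\nu,R\}.$$
Integrate over $\lambda$ and sum over jobs. The right side becomes $(1+\delta)^2RZ$.

Let $Q$ be the appropriate solution from Lemma 1. Weights only decrease during step 2, so the sets found in round $r$ have total weight, at the times they are chosen, of at least
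$$(1-12\delta)v(Q)-\sum_j\int_0^\infty q_j^r(\lambda)/L\,d\lambda .$$
The left side is therefore at least $(1-12\delta)R\,v(Q)$, which proves the claim. ∎

### 4.3 Rounding

**Theorem 2.** *For monotone utilities, $\mathtt{BufAssign}$ deterministically achieves*

*(a) ratio $0.448$ in $\tilde O(NM)$ time;*

*(b) ratio $1-1/e+10^{-47}$ in $\tilde O(MC(N+C))$ time.*

*Proof.* An ES *offers* the instances of a set that it chooses. Fix a job $n_j$ and a threshold $\lambda$. Let $x_k$ be the probability that a uniformly chosen set of $m_k$ offers $n_j$ a value of at least $\lambda$. Each job occurs at most $R$ times, so $X=\sum_kx_k\le1$. Moreover, $Z=\sum_j\int X\,d\lambda$.

**Part (a).** Each ES independently chooses a uniform pack. Each job keeps its two best offers, or all its offers if it has fewer. Join two kept offers if they belong to the same job or are the two marks of one pack.

The resulting graph is a union of two matchings, so it is bipartite. Each color class is a feasible solution. We return the more valuable class, which has at least half the kept value.

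The number $n$ of offers of value at least $\lambda$ is a sum of independent Bernoulli variables. Replacing one of them by a Poisson variable of the same mean cannot increase the expectation of a concave function. Indeed, such a function satisfies $f(m)\le f(0)+m(f(1)-f(0))$ on the nonnegative integers. Therefore
$$\tfrac12\,\mathbb E\min\{n,2\}\ge1-e^{-X}(1+X/2)\ge\Bigl(1-\frac3{2e}\Bigr)X,$$
where the last step uses concavity on $[0,1]$. Integrate and sum over jobs. Since $1-3/(2e)>0.4481$, Lemma 5 gives ratio $0.448$ for $\delta=10^{-5}$.

**Part (b).** Put $\rho=10^{-9}$, $n_0=2/\rho$, $\eta=10^{-6}n_0^{-2}$ and $\delta=\eta^2$. An instance is *heavy* if it uses more than a $\rho$ fraction of either resource, and *light* otherwise. A feasible set has at most $n_0$ heavy instances.

*Case 1: light instances contribute at least $0.7Z$.* We group instances into slots, in the spirit of [15]. Normalize capacities to one. If the larger demand of a light instance lies in $(2^{-i-1}\rho,2^{-i}\rho]$, round both its demands up to multiples of $2^{-i}\rho/1000$. This gives at most $10^6$ types for each $i$. The larger demands on an ES sum to at most $2R$, so its rounded total in either resource is at most $1.004R$.

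On each ES, divide the occurrences of each type into slots of size $R$, with at most one smaller slot. The bipartite multigraph of jobs and slots has maximum degree at most $R$. It splits into $R$ matchings in near-linear time [16], and the best has value at least $0.7Z$.

This matching loads each resource by at most
$$1.004+\sum_{i\ge0}10^6\,2^{-i}\rho=1.006 .$$
For each overloaded resource, apply Lemma 2(a) with $\gamma=0.01$. No single light instance carries such a fraction of the load, so each application loses at most $2\%$ of the value. We obtain a feasible solution of value at least $0.96\cdot0.7Z=0.672Z$.

*Case 2: heavy instances contribute more than $0.3Z$.* An *option* of an ES consists of one of its $R$ sets and an index in $\{1,\dots,n_0\}$. Its *representative* is the job of the heavy instance with that index, if there is one. Let $y_{kh}$ be the probability that a uniform option of $m_k$ has representative $n_h$. Then $\sum_hy_{kh}\le1$ and $\sum_ky_{kh}\le1/n_0\le\frac12$.

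Make each ES independently a *leader* or a *follower*, with equal probability. Condition on the resulting sets $\mathcal A$ of leaders and $\mathcal B$ of followers. Leaders choose uniform options independently. Let $I_h$ indicate that no leader has representative $n_h$, and put $\zeta_h=I_h-\mathbb EI_h$.

Each follower $m_k$ then independently chooses an option with representative $n_h$ with probability
$$\frac{1+\eta\bigl(\zeta_h-\sum_gy_{kg}\zeta_g\bigr)}{Rn_0}.$$
We use $\zeta_h=0$ for options without a representative. These probabilities sum to one and are at least $1-2\eta$ times uniform. Each job accepts its best offer, so the outcome is feasible.

Fix $n_j$ and $\lambda$ again, and let $\xi=\max_kx_k$. Let $z_{kh}$ be the probability that a uniform option of $m_k$ offers $n_j$ at least $\lambda$ and has representative $n_h$. Then
$$\sum_hz_{kh}\le x_k,\qquad r:=\sum_kz_{kj}=X_H/n_0,$$
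where $X_H$ is the part of $X$ due to heavy instances. Split $r=r_{\mathcal A}+r_{\mathcal B}$ according to the roles.

Given the leaders' choices, a follower makes such an offer with probability $x_k+\eta D_k$, where
$$D_k=\sum_h(z_{kh}-x_ky_{kh})\zeta_h,\qquad |D_k|\le2x_k .$$
Let $J$ indicate that no leader makes such an offer, and put $\pi_k=\prod_{k'\in\mathcal B\setminus\{k\}}(1-x_{k'})$. Expanding the product over followers bounds the probability of receiving no such offer by
$$\prod_k(1-x_k)-\eta\Delta+3\eta^2,\qquad\text{where }\Delta=\sum_{k\in\mathcal B}\pi_k\,\mathbb E[JD_k]. \tag{5}$$
Here the terms of order at least two total at most $e^{2\eta}-1-2\eta\le3\eta^2$.

To bound $\Delta$, fix $h$ and write $a_k=(1-x_k)(1-y_{kh})$ and $d_k=z_{kh}-x_ky_{kh}$. Independence of the leaders gives
$$\phi_h:=\mathbb E[J\zeta_h]=\prod_{k\in\mathcal A}(a_k+d_k)-\prod_{k\in\mathcal A}a_k .$$
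Compare both products with $\prod_{k\in\mathcal A}(a_k+d_k^+)$, where $d_k^+=\max\{d_k,0\}$. All factors lie in $[0,1]$, and $\sum_kx_ky_{kh}\le\xi$. Hence
$$\Bigl(\prod_{k\in\mathcal A}a_k\Bigr)\sum_{k\in\mathcal A}d_k^+-\xi\ \le\ \phi_h\ \le\ \sum_{k\in\mathcal A}z_{kh}.$$

Suppose first that $\xi\le\frac12$. Then $1-x_k\ge4^{-x_k}$, so $\pi_k\ge\frac14$ and $\prod_{k\in\mathcal A}a_k\ge\frac18$. Thus $\phi_j\ge r_{\mathcal A}/8-2\xi$, and $\phi_h\ge-\xi$ for every $h$. It follows that
$$\sum_{k\in\mathcal B}\pi_k\sum_hz_{kh}\phi_h\ge\frac{r_{\mathcal A}r_{\mathcal B}}{32}-2\xi$$
and
$$\sum_{k\in\mathcal B}\pi_kx_k\sum_hy_{kh}\phi_h\le\xi\sum_h\sum_{k\in\mathcal A}z_{kh}\le\xi .$$
If instead $\xi>\frac12$, use the trivial bound $\Delta\ge-2$. In both cases, $\Delta\ge r_{\mathcal A}r_{\mathcal B}/32-5\xi$.

Now average over the roles. Since $\mathbb E[r_{\mathcal A}r_{\mathcal B}]\ge(r^2-\xi)/4$, we have $\mathbb E\Delta\ge r^2/128-6\xi$. Also,
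$$\prod_k(1-x_k)\le e^{-X}(1-\xi)e^\xi\le e^{-X}-\xi^2/6,\qquad 6\eta\xi-\xi^2/6\le54\eta^2 .$$
Put $g=\eta/(128n_0^2)=7812.5\,\eta^2$. By (5), the job receives value at least $\lambda$ with probability at least $1-e^{-X}+gX_H^2-57\eta^2$. For $X\ge\frac12$, we have $X_H^2\ge0.2X_H-0.02X$, so this probability is at least
$$(1-1/e)X+g(0.2X_H-0.02X)-114\eta^2X. \tag{6}$$
For $X<\frac12$, the probability is at least $1-e^{-(1-2\eta)X}\ge0.75X$, which also exceeds (6).

Integrate (6) and sum over jobs. The expected value is at least
$$(1-1/e+0.04g-114\eta^2)Z\ge(1-1/e+198\eta^2)Z .$$
By Lemma 5, both cases give ratio at least $1-1/e+182\eta^2>1-1/e+10^{-47}$.

*Derandomization and Time Complexity.* In part (a), a job's kept value depends on at most $R$ ESs. In Case 2 of part (b), its value depends only on the ESs where it occurs and on the ESs that share a heavy job with them. Their number is again bounded by a constant.

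Each job's conditional expectation can therefore be computed by enumeration in constant time. The method of conditional expectations fixes all choices in $O(N+M)$ time. In Case 2, it fixes the roles first, then the leaders' options, and then the followers' options. The running time is dominated by building the list and making $RM$ calls to Lemma 4. ∎

**Corollary 1.** *For arbitrary nonnegative utilities, ratio $1-1/e+10^{-47}$ is achievable deterministically in $\tilde O(NMBC)$ time.*

*Proof.* In $O(NMBC)$ time, replace each $u_{jk}(b,c)$ by its maximum over $b'\le b$ and $c'\le c$, and record a maximizer. This makes utilities monotone without changing the optimum. Exchange the names of the resources if necessary so that $C\le B$. Apply Theorem 2(b), and replace each chosen allocation by its recorded maximizer. ∎

## 5 Lower Bound

The following construction hides one useful allocation on each ES, as in communication lower bounds for allocation problems [17]. It uses only the model of Section 2.1, with hard deadlines and $U_j=1$.

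**Theorem 3.** *Let $N\ge2M$, $C\ge2$ and $B=C+1$. Every randomized $(\frac12+\varepsilon)$-approximation algorithm for $\mathbf P$ with monotone utilities makes at least $\frac\varepsilon2NM(C-1)-2M$ probes in expectation on some input. If processing times are given by circuits and capacities in binary, any ratio above $\frac12$ is NP-hard, even for two jobs and one ES.*

*Proof.* Every ES has capacities $(C+1,C)$ and covers all vehicles throughout. Set $d_{jk}=1$ and give every job deadline $2$. For bits $\chi_{jk}(c)$ with $\chi_{jk}(C)=0$, define
$$\beta_{jk}(c)=C+1-c-\chi_{jk}(c),\qquad t^p_{jkc}=2-1/\beta_{jk}(c).$$
Both quantities are nonincreasing in $c$, so utilities are monotone. A job meets its deadline exactly when $b\ge\beta_{jk}(c)$.

An ES has $2C+1$ units in total, and a successful job uses at least $C+1-\chi_{jk}(c)$ of them. Hence an ES completes at most two jobs. It completes two only if one of them uses an entry with $\chi=1$. Conversely, if $\chi_{jk}(c)=1$, then $n_j$ with allocation $(C-c,c)$ fits alongside any other job with allocation $(c+1,C-c)$, and both succeed.

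Choose distinct jobs $j_1,\dots,j_M$ uniformly, and choose each $c_k$ independently and uniformly from $\{1,\dots,C-1\}$. Set only the $M$ bits $\chi_{j_kk}(c_k)$ to one. Then $\mathrm{OPT}=2M$.

A probe can be simulated by reading one bit. We may discard output instances with $b+c<C$, which earn nothing, and make the algorithm read the at most $2M$ bits used by its remaining output. If it reads $F$ of the hidden ones, its utility is at most $M+F$. Therefore $\mathbb EF\ge2\varepsilon M$.

Condition on the algorithm's random choices and on the hidden entries of all ESs except $m_k$. The remaining entry is uniform among
$$H=(N-M+1)(C-1)$$
candidates. Until it is found, the algorithm reads distinct candidates along a fixed sequence, say of length $n$. It finds the entry with probability $n/H$, and its expected number of candidate reads is at least
$$\sum_{i=1}^n\Bigl(1-\frac{i-1}H\Bigr)\ge\frac n2 .$$
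Averaging and summing over ESs gives at least $\frac H2\,\mathbb EF\ge\varepsilon MH$ expected reads. Subtracting the $2M$ added reads proves the probe bound.

For NP-hardness, take a Boolean formula with $n$ variables and set $C=2^n+1$, $N=2$ and $M=1$. For $c<C$, let $\chi_{11}(c)=1$ exactly when $c-1$ encodes a satisfying assignment, and set all other bits to zero. The optimum is $2$ if the formula is satisfiable and $1$ otherwise. ∎

## 6 Conclusion

For monotone utilities, $\frac12$ is the approximation threshold of $\mathbf P$ among algorithms whose running time is polynomial in $N$, $M$ and the logarithms of the capacities. $\mathtt{HeadSwap}$ approaches it arbitrarily closely, and no such algorithm exceeds it by a constant. $\mathtt{BufAssign}$ reaches $0.448$ in $\tilde O(NM)$ time. With $\tilde O(NMC)$ probes, which is nearly the minimum needed to cross the threshold, it passes $1-1/e$.

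Two questions remain. The first is whether $\frac12-\varepsilon$ is achievable in $\tilde O(NM)$ time. The second is to determine the best ratio when time polynomial in $B$ and $C$ is allowed.
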